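\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{The Exact Local Minimax Regret \\ of Active Multi-Group Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to divide $n$ samples adaptively among $K$ groups with unknown variances so that the widest confidence interval for a group mean is as narrow as possible. Aznag, Cummings, and Elmachtoub~[NeurIPS'23; arXiv'25, '26] bounded the regret of this problem, leaving a logarithmic gap and a further gap for heterogeneous variances. We determine the local minimax regret, including its leading constant. If group $k$ holds a share $\lambda_k\leq 1/2$ of the total variance, it contributes on the order of $s_k\sqrt{\lambda_k\log(1/\lambda_k)/n}$, where $s_k$ measures how hard its variance is to estimate. We also prove finite-sample bounds that need only a fourth-moment condition. They show that the minimax regret is $\Theta(\sqrt{K\log K/n})$ for normal groups, and that a factor $\sqrt{\log n}$ is unavoidable for bounded groups.
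\end{abstract}

\section{Introduction}

Dividing a sampling budget among subpopulations is a classical problem in statistics~\cite{Neyman} and a basic problem in active learning. When every group should be measured equally well, each one should receive a number of samples proportional to its variance. Antos, Grover, and Szepesv\'ari~\cite{AGS} introduced a bandit model in which the variances are unknown and must be learned while the budget is spent. Carpentier {\em et al.}~\cite{Carpentier} gave algorithms for this model based on upper confidence bounds. Both papers evaluate a policy by the largest mean squared error of the sample means.

Aznag, Cummings, and Elmachtoub~\cite{ACE23,ACE25,ACE26} evaluate the allocation that is actually realized. Their {\em max-risk} objective is the expectation of $\max_k v_k/T_k$, where group $k$ has variance $v_k$ and receives $T_k$ samples. Up to a constant, this is the squared width of the widest confidence interval. For $K$ normal groups and budget $n$, they showed that the worst-case relative regret is $\sqrt{K/n}$ up to logarithmic factors. They recently posed the finer question of the local minimax regret around a given variance profile~\cite{ACE26}. Their bounds differ by $\sqrt{\log n}$ even for equal variances, and they point out an additional systematic gap for highly heterogeneous instances.

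This paper answers that question. Let $\lambda_k=v_k/\sum_jv_j$, and let $s_k^2$ be the best asymptotic variance for estimating $\log v_k$. For example, $s_k^2=2$ for normal groups, and $s_k^2$ is the kurtosis minus one when there is no parametric model. We show that, for fixed $K$, the local minimax regret is $(\Gamma+o(1))/\sqrt n$, where
\[
\Gamma=\min_{\beta\in\RR^K}\left\{\E\max_k\left(\frac{s_kZ_k}{\sqrt{\lambda_k}}-\beta_k\right)+\sum_k\lambda_k\beta_k\right\}
\]
and the $Z_k$ are independent standard normal variables. A policy that knows neither $\lambda$ nor $s$ attains this value. Within a factor of two, $\Gamma$ is an explicit sum with one term per group, and a group with $\lambda_k\leq1/2$ contributes on the order of $s_k\sqrt{\lambda_k\log(1/\lambda_k)}$. This order differs from both earlier bounds.

We also prove upper and lower bounds that hold uniformly in $K$, $n$, and the variances. For normal groups they match on every profile, once the budget allows logarithmically many samples per group. They also give the worst-case rates for normal and for bounded groups up to universal constants.

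Our finite-sample policy is closely related to those of~\cite{Carpentier,ACE25}, and we use their argument of comparing indices at the last time a group is sampled. The main change is that the confidence level of a group depends on its share of the budget, as in the MOSS bandit algorithm~\cite{MOSS}. Only the lower tail of the variance estimate has to be thin, so four moments suffice. The lower bounds rest on an identity that turns the regret into the gap between a maximum and a weighted average. All our results concern the max-risk objective, and we make no claim about the criterion of~\cite{AGS,Carpentier}.

Section~\ref{sect:def} gives the definitions and the earlier bounds. Section~\ref{sect:examples} explains the constant $\Gamma$ through two examples. Section~\ref{sect:general} states our assumptions and proves the general results, and Section~\ref{sect:specific} applies them to common classes of distributions.

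\section{Problem definitions and review of earlier bounds}
\label{sect:def}

We use the model of~\cite{ACE25,ACE26}. There are $K\geq2$ groups and a known class $\hh$ of distributions on $\RR$ with finite positive variance. An {\em instance} is a tuple $P=(P_1,\ldots,P_K)\in\hh^K$. In each of $n$ rounds, a possibly randomized {\em policy} selects a group based on the past and sees a new sample from it. We may think of independent samples $X_{k,1},X_{k,2},\ldots\sim P_k$ as drawn in advance. Let $T_k$ be the number of samples taken from group $k$, and write
\[
v_k=\Var(P_k),\qquad V=\sum_kv_k,\qquad \lambda_k=\frac{v_k}{V},\qquad t_k=\lambda_kn.
\]
We call $\lambda_k$ the {\em share} of group $k$. Among fractional allocations, $\max_kv_k/T_k$ is minimized by $T_k=t_k$, with value $V/n$. The {\em regret} is the expected relative excess over this value:
\[
\Reg_n(P):=\E[R],\qquad R:=\frac{\max_kv_k/T_k}{V/n}-1=\max_k\frac{t_k}{T_k}-1.
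\]
Here $R=\infty$ if some $T_k=0$. The {\em local minimax regret} $\mathcal V_n(\lambda,\rho)$ is the infimum over policies of the largest regret among instances whose shares $\lambda'$ satisfy $\sum_k(\lambda_k'/\lambda_k-1)^2\leq\rho^2$.\footnote{In~\cite{ACE26} the infimum is over permutation-invariant policies whose local regret is at most a tolerance $\tau_n$. Our lower bounds hold for all policies and our policies are permutation-invariant, so the restriction does not change our limit when $\sqrt n\,\tau_n\to\infty$.}

Logarithms are natural, and $\varphi$ and $\Phi$ are the standard normal density and distribution function. We write $A\lesssim B$ if $A\leq CB$ for a universal constant $C$, and $A\asymp B$ if also $B\lesssim A$.

The strongest earlier upper bounds are those for the Variance-UCB policy~\cite{ACE25}. Their leading terms are of order
\begin{equation}
\sum_k\sqrt{\frac{\lambda_k\log n}{n}}\quad\text{(normal or exponential groups)},\qquad
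K\sqrt{\frac{\log n}{nV}}\quad\text{(groups supported on $[0,1]$)}.
\label{eq:old-upper}
\end{equation}
The lower bound stated in~\cite{ACE26} is, for a fixed instance and $n\to\infty$,
\begin{equation}
\mathcal V_n\gtrsim\sqrt{\frac Kn\sum_k\frac{\lambda_k(1-\lambda_k^2/\|\lambda\|_2^2)}{\mathrm{VLC}_k}}.
\label{eq:old-lower}
\end{equation}
Their {\em variance local curvature} $\mathrm{VLC}_k$ equals $1/(2s_k^2)$ for the normal, gamma, and Bernoulli families. We use neither bound. We shall see in Section~\ref{sect:normal} that (\ref{eq:old-lower}) is too small for equal shares, and cannot hold with a universal constant for very unequal shares.

\section{Illustrative examples}
\label{sect:examples}

We begin with an informal account of where $\Gamma$ comes from. About $\lambda_kn$ samples determine $v_k$ up to a relative error $G_k/\sqrt n$, where $G_k=s_kZ_k/\sqrt{\lambda_k}$. Suppose that we inflate each estimate by a margin $\beta_k/\sqrt n$ and allocate proportionally. To first order, $\sqrt nR$ is then $L_\lambda(G-\beta)$, where
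\[
L_\lambda(g):=\max_kg_k-\sum_k\lambda_kg_k .
\]
The function $L_\lambda$ is nonnegative, convex, and unchanged when the same number is added to every coordinate. We define
\[
\Gamma(\lambda,s;\beta):=\E L_\lambda(G-\beta),\qquad \Gamma(\lambda,s):=\min_{\beta\in\RR^K}\Gamma(\lambda,s;\beta).
\]
If $\min_k\beta_k=0$, Jensen's inequality gives $\Gamma(\lambda,s;\beta)\geq\sum_k\lambda_k\beta_k$. Hence the minimum is attained, the minimizer of least norm is locally bounded in $(\lambda,s)$, and $\Gamma(\lambda,s)$ is continuous. Two cases have a closed form.

\begin{lemma}
\label{lemma:examples}
If $K=2$, then $\Gamma(\lambda,s)=\sqrt{s_1^2/\lambda_1+s_2^2/\lambda_2}\;\varphi(\Phi^{-1}(\lambda_1))$. If $\lambda_k=1/K$ and $s_k=s_1$ for all $k$, then $\Gamma(\lambda,s)=s_1\sqrt K\,\E\max_kZ_k$.
\end{lemma}
\begin{proof}
For a standard normal $Z$ and $p\in(0,1)$, differentiating in $\beta$ gives
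\begin{equation}
\min_{\beta\in\RR}\E[(Z-\beta)_+-p(Z-\beta)]=\varphi(\Phi^{-1}(p)),
\label{eq:normal}
\end{equation}
with the minimum at $\Pr[Z>\beta]=p$. The first claim follows because $L_\lambda(g)=(g_1-g_2)_+-\lambda_1(g_1-g_2)$ when $K=2$. In the second case the objective is convex and symmetric in $\beta$, so a constant vector is optimal.
\end{proof}

The first case shows why margins matter. Let $\lambda_1\to0$ with $s$ fixed. Without margins, the value grows like $1/\sqrt{\lambda_1}$, because the small group is undersampled half of the time. With the best margins, it tends to zero like $\sqrt{\lambda_1\log(1/\lambda_1)}$. The best choice lets a group be the worst one with probability equal to its share. Pushing this probability down to an inverse polynomial in $n$ produces the factor $\sqrt{\log n}$ in (\ref{eq:old-upper}).

The second case gives $\Gamma\sim s_1\sqrt{2K\log K}$ as $K\to\infty$. The logarithm appears because the least fortunate of $K$ groups determines the regret. Our lower bounds capture it by perturbing all groups independently.

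\section{General assumptions and regret analysis}
\label{sect:general}

We first separate the regret into contributions of single groups. We then prove the two finite-sample bounds, and finally the exact asymptotic result. Throughout, $S=\{k:\lambda_k\leq1/2\}$. At most one group lies outside $S$, and we call such a group {\em dominant}.

\subsection{Separating the groups}

Let $\psi(x)=x-1-\log x$, which is nonnegative and increasing for $x\geq1$.

\begin{lemma}
\label{lemma:identity}
If all $T_k$ are positive and $g_k=\log(v_k/T_k)$, then
\[
R\geq\log(1+R)=L_\lambda(g)+\sum_k\lambda_k\psi(T_k/t_k).
\]
\end{lemma}
\begin{proof}
The numbers $g_k$ and $\log(t_k/T_k)$ differ by a constant independent of $k$. Thus
\[
\log(1+R)=L_\lambda(g)+\sum_k\lambda_k\log(t_k/T_k).
\]
Now add $\sum_k\lambda_k(T_k/t_k-1)=0$.
\end{proof}

For an integrable random variable $Y$ and $p\in[0,1]$, let
\[
h_Y(p):=\inf_{\beta\in\RR}\E[(Y-\beta)_+-p(Y-\beta)].
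\]
This function is nonnegative and concave in $p$, and it does not change when $Y$ is shifted. The upper bound in the next lemma is a classical device~\cite{LaiRobbins}. The lower bound uses two ideas from prophet inequalities: sequential selection with prescribed probabilities~\cite{Alaei}, and averaging an order with its reverse~\cite{ADK}.

\begin{lemma}
\label{lemma:separation}
If $Y_1,\ldots,Y_K$ are independent and integrable, then
\[
\frac12\sum_kh_{Y_k}(\lambda_k)\leq\inf_{\beta\in\RR^K}\E L_\lambda(Y-\beta)\leq\sum_kh_{Y_k}(\lambda_k).
\]
\end{lemma}
\begin{proof}
The upper bound follows from $\max_kg_k\leq\sum_k(g_k)_+$.

For the lower bound, shift invariance lets us take $\beta=0$. Write $Y_k=q_k(\xi_k)$, where $q_k$ is the quantile function of $Y_k$ and the $\xi_k$ are independent and uniform on $(0,1)$. For $p\in(0,1)$ and $y=q_k(1-p)$,
\[
\Cov(Y_k,\one\{\xi_k>1-p\})=\E[(Y_k-y)_+-p(Y_k-y)]\geq h_{Y_k}(p).
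\]
Let $r_k=\sum_{j\geq k}\lambda_j$, and let $J$ be the first $k$ with $\xi_k>1-\lambda_k/r_k$. By induction, $\Pr[J\geq k]=r_k$ and $\Pr[J=k]=\lambda_k$. The event $\{J\geq k\}$ is independent of $\xi_k$, so
\[
\E L_\lambda(Y)\geq\E Y_J-\sum_k\lambda_k\E Y_k=\sum_k\Cov(Y_k,\one\{J=k\})\geq\sum_{k<K}r_k\,h_{Y_k}(\lambda_k/r_k).
\]
Concavity and $h_{Y_k}(1)\geq0$ give $h_{Y_k}(p)\geq h_{Y_k}(\lambda_k)(1-p)/(1-\lambda_k)$ for $p\geq\lambda_k$. Therefore
\[
\E L_\lambda(Y)\geq\sum_kh_{Y_k}(\lambda_k)\,\frac{\sum_{j>k}\lambda_j}{1-\lambda_k}.
\]
Reversing the order of the groups gives the same inequality with $j<k$ in place of $j>k$. The average of the two is the claim.
\end{proof}

Together with (\ref{eq:normal}), this determines $\Gamma$ within a factor of two.

\begin{corollary}
\label{cor:gamma}
For all $\lambda$ and $s$,
\[
\frac12\sum_k\frac{s_k\,\varphi(\Phi^{-1}(\lambda_k))}{\sqrt{\lambda_k}}\leq\Gamma(\lambda,s)\leq\sum_k\frac{s_k\,\varphi(\Phi^{-1}(\lambda_k))}{\sqrt{\lambda_k}}.
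\]
\end{corollary}

By the usual normal tail estimates, the term of a group $k\in S$ is of order $s_k\sqrt{\lambda_k\log(1/\lambda_k)}$.

\subsection{A finite-sample lower bound}

This part makes no assumption on $\hh$. Fix an instance $P$. For each $k\in S$, choose $Q_k\in\hh$ with variance $v_ke^{\gamma_k}$ such that
\begin{equation}
0\leq\gamma_k\leq\log2,\qquad t_k\,\KL(P_k\|Q_k)\leq\frac16\log\frac1{\lambda_k}.
\label{eq:alternatives}
\end{equation}
For a dominant group, set $Q_k=P_k$ and $\gamma_k=0$. Draw independent fair bits $B_k$, and give group $k$ the distribution $Q_k$ if $B_k=1$ and $P_k$ otherwise. The symbols $v_k,\lambda_k,t_k$ still refer to $P$, while $R$ refers to the drawn instance.

Fix a policy. We may assume that it samples every group almost surely, since otherwise its regret is infinite. The likelihood of the observed history factors over the groups, so the bits are independent given the history. Let $\pi_k$ be the final posterior probability that $B_k=1$, and put
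\[
N_k=\min\{\lambda_k(1-\pi_k),(1-\lambda_k)\pi_k\}+\lambda_k\one\{T_k>4t_k\}.
\]

\begin{lemma}
\label{lemma:bayes}
We have $\E R\geq\frac15\sum_k\gamma_k\E N_k$.
\end{lemma}
\begin{proof}
The shares $\lambda'$ of the drawn instance satisfy $\lambda_k/2\leq\lambda_k'\leq2\lambda_k$. Apply Lemma~\ref{lemma:identity} to that instance. Its first term is
\[
L_{\lambda'}(g)=\sum_k\lambda_k'\bigl(\max_jg_j-g_k\bigr)\geq\tfrac12L_\lambda(g).
\]
Given the history, $g_k$ equals $\gamma_kB_k$ plus a constant. For a variable with two values, the infimum defining $h$ is attained at one of them. Lemma~\ref{lemma:separation} therefore shows that the conditional expectation of $L_{\lambda'}(g)$ is at least
\[
\frac14\sum_k\gamma_k\min\{\lambda_k(1-\pi_k),(1-\lambda_k)\pi_k\}.
\]
For the second term, $T_k>4t_k$ implies
\[
\lambda_k'\,\psi\!\left(\frac{T_k}{\lambda_k'n}\right)\geq\frac{\lambda_k}2\psi(2)\geq\frac{\lambda_k\log2}5\geq\frac{\lambda_k\gamma_k}5.
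\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{lemma}
\label{lemma:testing}
For each $k\in S$, we have $\E N_k\geq\lambda_k/12$.
\end{lemma}
\begin{proof}
Let $\mathcal A=\{T_k\leq4t_k,\ \pi_k<\lambda_k\}$, and let $p=\Pr[\mathcal A\mid B_k=0]$ and $q=\Pr[\mathcal A\mid B_k=1]$. On $\mathcal A$ we have $N_k=(1-\lambda_k)\pi_k$, and outside it $N_k\geq\lambda_k(1-\pi_k)$. Hence
\[
\E N_k\geq\tfrac12\lambda_k(1-p)+\tfrac12(1-\lambda_k)q.
\]
This suffices if $p\leq3/4$, so assume $p>3/4$.

The event $\mathcal A$ is determined by the first $\lfloor4t_k\rfloor$ samples of group $k$, the samples of the other groups, and the randomness of the policy. The last two are independent of $B_k$ and of the samples of group $k$. The data processing inequality and (\ref{eq:alternatives}) give
\[
\frac34\log\frac1q-\log2\leq\KL(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\leq4t_k\KL(P_k\|Q_k)\leq\frac23\log\frac1{\lambda_k}.
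\]
Thus $q\geq2^{-4/3}\lambda_k^{8/9}\geq\lambda_k/3$. Since $1-\lambda_k\geq1/2$, the claim follows.
\end{proof}

Combining the two lemmas, we obtain the lower bound.

\begin{theorem}
\label{thm:lower}
Assume (\ref{eq:alternatives}). Every policy has regret at least $\frac1{60}\sum_{k\in S}\lambda_k\gamma_k$ on some instance in $\prod_k\{P_k,Q_k\}$.
\end{theorem}

\subsection{A finite-sample upper bound}

For $a\geq1$ and $b\geq0$, we say that $\hh$ satisfies the {\em $(a,b)$-moment condition} if each of its distributions, with mean $\mu$ and variance $v$, satisfies
\[
\E(X-\mu)^4\leq D(v)^2,\qquad D(v):=\sqrt{av^2+bv}.
\]
In this part we assume this condition with known $a$ and $b$.

The letter $m$ ranges over the powers of two in $[2,n]$. Define
\[
\hat v_{k,m}=\frac1m\sum_{i=1}^{m/2}(X_{k,2i}-X_{k,2i-1})^2,\qquad x_m=16\sqrt{\frac{\log(en/m)}m},
\]
\[
u_k(m)=\sup\{u\geq0:u-x_mD(u)\leq\hat v_{k,m}\}\in[0,\infty].
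\]
A group with $t$ samples has {\em index} $\min_{m\leq t}u_k(m)/t$, which is infinite for $t<2$. The {\em index policy} always samples a group of largest index, breaking ties at random. Note that indices never increase.

To state the bound, let
\[
d_k=\frac{D(v_k)}{v_k}=\sqrt{a+\frac b{v_k}},\qquad
\ell_k=\log\frac{en}{\max(t_k,1)},\qquad
\epsilon_k=d_k\sqrt{\frac{\lambda_k\ell_k}n},\qquad
\Psi=\sum_{k\in S}\epsilon_k+\frac{aK\log(en)}n.
\]
We assume $\Psi\leq c_0:=1/(24\cdot1024)$ and show that the regret is $O(\Psi)$. Since $|S|\geq K/2$ and $b/(nV)\leq\epsilon_k^2\leq\epsilon_k$ for $k\in S$, we have
\begin{equation}
\sum_k\frac{\lambda_kd_k^2}n=\frac an+\frac{Kb}{nV}\lesssim\Psi.
\label{eq:second-order}
\end{equation}
If there is a dominant group, we number it $1$. Then $d_1\leq d_k$ for all $k$ and $\sqrt{1-\lambda_1}\leq\sum_{k\in S}\sqrt{\lambda_k}$, so
\begin{equation}
\frac{d_1^2}n+d_1\sqrt{\frac{1-\lambda_1}n}\lesssim\Psi.
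\label{eq:dominant}
\end{equation}
In that case we set $w_1=0$ and $w_k=w:=\min\{1,d_1/\sqrt{n(1-\lambda_1)}\}$ for $k\neq1$. Otherwise we set all $w_k=0$. In both cases $w_k\leq\min\{1,d_k/\sqrt{t_k}\}$. These numbers appear only in the analysis, where the margins of the small groups absorb an overestimate of the dominant group.

\subsubsection{When a variance is underestimated}

We measure large and small underestimates separately, by
\[
F_k=\sum_{m\leq t_k}\frac{t_k}m\one\{u_k(m)<v_k/2\},\qquad
\delta_k=\max_{m\leq t_k}\left(1+w_k-\max\left\{\frac12,\frac{u_k(m)}{v_k}\right\}\right)_+ .
\]
Both are zero if $t_k<2$.

\begin{lemma}
\label{lemma:under}
We have $\sum_k\E[F_k+(1-\lambda_k)\delta_k]\lesssim\Psi$.
\end{lemma}
\begin{proof}
Fix $k$ and write $D=D(v_k)$. The estimate $\hat v_{k,m}$ is an average of $m/2$ independent copies of a nonnegative variable $W$ with $\E W=v_k$ and $\E W^2\leq2D^2$. For $y\geq0$ we have $\E e^{-yW}\leq\exp(-yv_k+y^2\E W^2/2)$. Chernoff's method then gives the standard lower tail inequality~\cite{Maurer}
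\[
\Pr[\hat v_{k,m}\leq v_k-zD]\leq e^{-mz^2/8},\qquad z\geq0.
\]
Suppose that $z\geq0$ and $v_k/2\leq u\leq v_k+(x_m/4-z)D$. Since $D(u)\geq D/2$, the event $u_k(m)<u$ implies
\[
\hat v_{k,m}<u-x_mD(u)\leq v_k-(x_m/4+z)D.
\]
Hence
\begin{equation}
\Pr[u_k(m)<u]\leq(m/n)^2e^{-mz^2/8}.
\label{eq:tail}
\end{equation}

Taking $u=v_k/2$ and $z=1/(2d_k)$, and summing over powers of two, gives
\[
\E F_k\leq\frac{t_k}{n^2}\sum_mm\,e^{-m/(32d_k^2)}\lesssim\frac{\lambda_kd_k^2}n.
\]
Next, the $m$-th term of $\delta_k$ exceeds $zd_k$ only if $u=v_k(1+w_k-zd_k)$ satisfies $u>v_k/2$ and $u_k(m)<u$. For $m\leq t_k$ we have $w_k\leq d_k/\sqrt m\leq x_md_k/4$, so (\ref{eq:tail}) applies. Integrating over $z$ gives
\[
\E\delta_k\lesssim\sum_{m\leq t_k}\frac{m^2}{n^2}\cdot\frac{d_k}{\sqrt m}\lesssim d_k\sqrt{\frac{\lambda_k}n}.
\]
The last expression is at most $\epsilon_k$, which handles $k\in S$. The terms $F_k$ and the dominant group are covered by (\ref{eq:second-order}) and (\ref{eq:dominant}).
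\end{proof}

\subsubsection{When a variance is overestimated}

Here one sample size per group is enough. Let $f_k=1024a\log(en)+n\epsilon_k\one\{k\in S\}$, and let $m_k$ be the least power of two that is at least $t_k/8+f_k$. Then
\begin{equation}
m_k\leq\frac{t_k}4+2f_k,\qquad\eta:=\frac2n\sum_kf_k\leq2048\Psi\leq\frac1{12}.
\label{eq:mk}
\end{equation}
In particular $\sum_km_k\leq n/3$. Define $\zeta_k=(u_k(m_k)/v_k-1)_+$.

\begin{lemma}
\label{lemma:over}
Every $\zeta_k$ is finite, and $\sum_{k\in S}\lambda_k\E\zeta_k\lesssim\Psi$. If group $1$ is dominant, then also $\E(\zeta_1-w)_+\lesssim\Psi$.
\end{lemma}
\begin{proof}
Write $x=x_{m_k}$ and $\Delta=v_k\zeta_k$. The choice of $m_k$ gives $x\sqrt a\leq1/2$ and $x^2\lesssim\ell_k/m_k$. The first inequality shows that $u_k(m_k)$ is finite. We have $D(v_k+\Delta)\leq D(v_k)+\sqrt a\,\Delta+\sqrt{b\Delta}$ and $x\sqrt{b\Delta}\leq\Delta/4+x^2b$. So the definition of $u_k(m_k)$ yields
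\[
\Delta\leq|\hat v_{k,m_k}-v_k|+xD(v_k)+\tfrac34\Delta+x^2b.
\]
Since $\Var(\hat v_{k,m})\leq4D(v_k)^2/m$, it follows that
\[
(\E\zeta_k^2)^{1/2}\lesssim d_k\sqrt{\frac{\ell_k}{m_k}}+\frac{b\ell_k}{v_km_k}.
\]
For $k\in S$, use $m_k\geq t_k/8$ in the first term and $m_k\geq n\epsilon_k$ in the second. Since $\epsilon_k^2\geq b\ell_k/(nV)$, we get
\[
\lambda_k\E\zeta_k\lesssim\epsilon_k+\frac{b\ell_k}{nV\epsilon_k}\leq2\epsilon_k.
\]
For a dominant group, $m_1\geq n/16$, $\ell_1\leq2$, and $b/v_1\leq d_1^2\lesssim n$. Thus $\E\zeta_1^2\lesssim d_1^2/n$, and (\ref{eq:dominant}) gives
\[
\E(\zeta_1-w)_+\leq\frac{\E\zeta_1^2}w\lesssim\frac{d_1^2}n+d_1\sqrt{\frac{1-\lambda_1}n}\lesssim\Psi.\qedhere
\]
\end{proof}

\subsubsection{The resulting allocation}

\begin{lemma}
\label{lemma:path}
For all values of the samples, the index policy satisfies
\[
R\leq2\eta+\sum_k\bigl(F_k+6(1-\lambda_k)\delta_k\bigr)+6\sum_{k\in S}\lambda_k\zeta_k+6(\zeta_1-w)_+,
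\]
where the last term is present only if group $1$ is dominant.
\end{lemma}
\begin{proof}
All final indices are finite. Otherwise every sample went to a group with infinite index, so $T_j\leq m_j$ for all $j$, contradicting $\sum_jm_j<n$.

Let $k$ minimize $r=T_k/t_k$, so that $r\leq1$ and $R=1/r-1$. The final index of $k$ is $u_k(m)/T_k$ for some $m\leq T_k\leq t_k$. If $u_k(m)<v_k/2$, then $R\leq t_k/m\leq F_k$ and we are done. Otherwise let $\omega=\min\{u_k(m)/v_k,1+w_k\}$. Then $1/2\leq\omega\leq2$ and $\omega\geq1+w_k-\delta_k$.

Consider $j\neq k$ with $T_j>m_j$. When $j$ was last selected, its index was at least the final index of $k$. Hence
\[
\frac{v_j(1+\zeta_j)}{T_j-1}\geq\frac{\omega v_k}{T_k}=\frac{\omega V}{rn}.
\]
Together with (\ref{eq:mk}), this shows that every $j\neq k$ satisfies
\[
T_j\leq2f_j+t_j\max\left\{\frac14,\frac{r(1+\zeta_j)}\omega\right\}.
\]
We sum these bounds, add $T_k=rt_k$, and divide by $n$. Let $A=\lambda_k+\sum_{j\neq k}\lambda_j(1+\zeta_j)/\omega$.

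If $r\geq1/2$, each maximum is attained by its second entry. Then $1\leq\eta+rA$, and so $R\leq A-1+2\eta$. If $r<1/2$, then $1\leq\eta+1/4+rA$. This gives $A\geq2/(3r)$, and so $R\leq2/r-3\leq3(A-1)$. In both cases $R\leq2\eta+3(A-1)_+$. Finally,
\[
A-1=\sum_{j\neq k}\lambda_j\frac{1+\zeta_j-\omega}\omega\leq2(1-\lambda_k)\delta_k+2\sum_{j\neq k}\lambda_j(\zeta_j-w_k)_+.
\]
If the dominant group occurs in the last sum, then $w_k=w$. This proves the lemma.
\end{proof}

Taking expectations and applying Lemmas~\ref{lemma:under} and~\ref{lemma:over}, we obtain the upper bound.

\begin{theorem}
\label{thm:upper}
Assume the $(a,b)$-moment condition. On every instance with $\Psi\leq c_0$, the index policy satisfies
\[
\Reg_n\lesssim\Psi=\sum_{k:\lambda_k\leq1/2}\sqrt{\left(a+\frac b{v_k}\right)\frac{\lambda_k}n\log\frac e{\max(\lambda_k,1/n)}}+\frac{aK\log(en)}n.
\]
\end{theorem}

\subsection{The exact constant}

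We now fix $K$ and let $n\to\infty$. Constants in $O(\cdot)$ may depend on the instances, and the moment condition is no longer assumed.

\subsubsection{The lower bound}

A {\em path through $P_k$ with parameter $s_k>0$} is a family $(P_{k,\theta})\subseteq\hh$, indexed by $\theta$ near $0$, with $P_{k,0}=P_k$ and
\[
\log\Var(P_{k,\theta})=\log v_k+\theta+o(\theta),
\]
that is differentiable in quadratic mean at $0$ with Fisher information $1/s_k^2$. Given such paths and $y\in\RR^K$, let $P^{y,n}$ be the instance $(P_{k,y_k/\sqrt n})_k$. The next proof follows the H\'ajek--Le Cam argument~\cite[Chapters 6--8]{vdV}, after a reduction to fixed sample sizes.

\begin{lemma}
\label{lemma:asym-lower}
Let $M_n\to\infty$ with $M_n=o(\sqrt n)$. Every sequence of policies satisfies
\[
\liminf_{n\to\infty}\ \sup_{\|y\|\leq M_n}\sqrt n\,\Reg_n(P^{y,n})\geq\Gamma(\lambda,s).
\]
\end{lemma}
\begin{proof}
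Pass to a subsequence along which the supremum converges to its lower limit $\gamma$, which we may assume is finite. Let $A_{n,k}=\sqrt n\log(T_k/t_k)$, with $t_k$ taken from the base instance. Under $y=0$, the inequalities $T_j\geq t_j/(1+R)$ and the budget constraint give $|T_k-t_k|\leq nR$. Since $\E R=O(n^{-1/2})$, the vectors $A_n$ are tight.

Let $n_k=\lceil t_k+n^{2/3}\rceil$. Set $A_n'=A_n$ if $1\leq T_k\leq n_k$ for all $k$, and $A_n'=0$ otherwise. Then $A_n'$ depends only on the first $n_k$ samples of each group and the randomness of the policy. Under $y=0$, it equals $A_n$ with probability tending to one.

Let $Y_{n,k}$ be $s_k^2/(\lambda_k\sqrt n)$ times the sum of the scores of these $n_k$ samples. By local asymptotic normality~\cite[Theorem 7.2]{vdV}, their joint log-likelihood ratio between $y$ and $0$ is
\[
\sum_k\frac{\lambda_k}{s_k^2}\left(y_kY_{n,k}-\frac{y_k^2}2\right)+o_P(1),
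\]
and under $y=0$ we have $Y_n\Rightarrow N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(s_k^2/\lambda_k)$. In particular the laws are contiguous. Thus $A_n'=A_n$ with probability tending to one under every fixed $y$.

Pass to a further subsequence along which $(A_n',Y_n)\Rightarrow(A,Y)$ under $y=0$. By Le Cam's third lemma~\cite[Theorem 6.6]{vdV}, the pair converges under each $y$ to this limit law reweighted by the limiting likelihood ratio. That ratio is a function of $Y$. So in the limit $Y\sim N(y,\Sigma)$, and the law of $A$ given $Y$ does not depend on $y$.

Lemma~\ref{lemma:identity}, applied to $P^{y,n}$, gives $\sqrt nR\geq L_{\lambda+o(1)}(y-A_n+o(1))$. Since the loss is nonnegative and continuous, the portmanteau theorem yields
\[
\gamma\geq\E_yL_\lambda(y-A)\qquad\text{for every }y\in\RR^K.
\]
Average over $y\sim N(0,M\Sigma)$. Given $(Y,A)$, the vector $y$ is normal with covariance $\frac M{M+1}\Sigma$. By the definition of $\Gamma$ and the homogeneity of $L_\lambda$, we get $\gamma\geq\sqrt{M/(M+1)}\,\Gamma(\lambda,s)$. Now let $M\to\infty$.
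\end{proof}

\subsubsection{The upper bound}

Let $\hat v_m$ and $\hat s_m$ be nonnegative estimators computed from $m$ samples, where $m$ is now any integer. We say that they {\em attain $s$} along a sequence of instances $P^{(n)}$ if, for every $k$ and every sequence $m=m(n)\to\infty$, the following hold under $P_k^{(n)}$:
\begin{enumerate}
\item $\sqrt m\,(\hat v_m/\Var(P_k^{(n)})-1)$ converges in law to $N(0,s_k^2)$ and has bounded second moments, and
\item $\hat s_m\to s_k$ in probability.
\end{enumerate}

Our {\em three-stage policy} follows the pattern of triple sampling~\cite{Hall}, with the margins of Section~\ref{sect:examples}.
\begin{enumerate}
\item Take $\lceil n^{0.9}\rceil$ samples from each group, estimate the variances, and let $\tilde\lambda$ be the estimated shares. Let $\tilde s_k$ be the median of $\hat s$ over $\lfloor n^{0.1}\rfloor$ disjoint blocks of $\lfloor n^{0.8}\rfloor$ of these samples. Let $\tilde\beta$ be the least-norm minimizer of $\Gamma(\tilde\lambda,\tilde s;\cdot)$.
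\item Take $\lfloor(1-n^{-0.05})\tilde\lambda_kn\rfloor$ new samples from group $k$, and compute a variance estimate $\bar v_k$ from them alone.
\item Choose targets $\bar t_k\propto\bar v_k\exp(\tilde\beta_k/\sqrt n)$ with sum $n$, and bring each group up to $\lfloor\bar t_k\rfloor$ samples.
\end{enumerate}
If a variance estimate is zero or a stage is infeasible, the policy abandons the remaining stages. Any leftover budget is spent uniformly at random.

\begin{lemma}
\label{lemma:asym-upper}
Suppose that the shares of $P^{(n)}$ converge to a positive vector $\lambda$, and that the estimators attain $s$ along $P^{(n)}$. Then the three-stage policy satisfies $\limsup_n\sqrt n\,\Reg_n(P^{(n)})\leq\Gamma(\lambda,s)$.
\end{lemma}
\begin{proof}
In this proof $v_k$ and $t_k$ refer to $P^{(n)}$, and $n$ is large. Call stage 1 {\em good} if its variance estimates have relative error at most $n^{-0.1}$ and $|\tilde s_k-s_k|\leq1$ for all $k$. Let $\mathcal G$ be the event that stage 1 is good and all $\bar v_k$ also have relative error at most $n^{-0.1}$.

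Chebyshev's inequality for the variance estimates and Hoeffding's inequality for the medians give $\Pr[\mathcal G^c]=O(n^{-0.7})$. They also give $(\tilde\lambda,\tilde s)\to(\lambda,s)$ in probability. Stage 1 ensures $R\leq n^{0.1}$, so $\mathcal G^c$ contributes $O(n^{-0.6})=o(n^{-1/2})$ to the regret.

When stage 1 is good, $\tilde\beta$ is bounded. On $\mathcal G$ we have $\bar t_k=t_k(1+O(n^{-0.1}))$, whereas the first two stages take $t_k(1-n^{-0.05}+O(n^{-0.1}))$ samples from group $k$. Thus stage 3 is feasible and $T_k=\bar t_k+O(1)$. Let $G_{n,k}=\sqrt n(1-\bar v_k/v_k)$. Then
\[
\frac{t_k}{\bar t_k}=\frac{\sum_j(t_j/n)(1-G_{n,j}/\sqrt n)e^{\tilde\beta_j/\sqrt n}}{(1-G_{n,k}/\sqrt n)e^{\tilde\beta_k/\sqrt n}}.
\]
Expanding to first order shows that, uniformly on $\mathcal G$,
\[
\sqrt nR=L_\lambda(G_n-\tilde\beta)+o(1)(1+\|G_n\|).
\]

Condition on a good stage 1. The coordinates of $G_n$ are then independent and are based on $(\lambda_k+o(1))n$ samples. So $G_n$ has bounded second moments and converges in law to $(s_kZ_k/\sqrt{\lambda_k})_k$. Both statements hold uniformly over good outcomes, because our assumption covers every sequence of sample sizes. Since $L_\lambda$ is nonnegative and Lipschitz,
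\[
\E[\sqrt nR\,\one_{\mathcal G}\mid\text{stage 1}]\leq\Gamma(\lambda,s;\tilde\beta)+o(1).
\]
On good outcomes the right side is bounded. By continuity, it equals $\Gamma(\tilde\lambda,\tilde s)+o_P(1)=\Gamma(\lambda,s)+o_P(1)$. Taking expectations completes the proof.
\end{proof}

Apply Lemma~\ref{lemma:asym-upper} to a nearly worst instance for each $n$. Together with Lemma~\ref{lemma:asym-lower}, this gives our main theorem.

\begin{theorem}
\label{thm:main}
Suppose that $\hh$ contains a path with parameter $s_k$ through each $P_k$. Suppose also that some estimators attain $s$ along every sequence $(P_{k,\theta_{k,n}})_k$ with $\theta_{k,n}\to0$. If $M_n\to\infty$ and $M_n=o(\sqrt n)$, then
\[
\lim_{n\to\infty}\ \inf_{\text{policies}}\ \sup_{\|y\|\leq M_n}\sqrt n\,\Reg_n(P^{y,n})=\Gamma(\lambda,s),
\]
and the three-stage policy attains the limit.
\end{theorem}

\section{Results for specific classes}
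\label{sect:specific}

We now verify the assumptions for several classes. Below, $C$ is a sufficiently large universal constant.

\subsection{Normal distributions}
\label{sect:normal}

The path $N(\mu_k,v_ke^\theta)$ has Fisher information $1/2$, so $s_k=\sqrt2$. The law of the sample variance divided by the true variance does not depend on the parameters. Hence the sample variance and the constant $\hat s=\sqrt2$ attain $s$ along every sequence of instances.

\begin{theorem}
\label{thm:normal}
Let $\hh$ be the class of normal distributions.
\begin{enumerate}
\item If $\rho_n\to0$ and $\sqrt n\rho_n\to\infty$, then $\sqrt n\,\mathcal V_n(\lambda,\rho_n)\to\Gamma(\lambda,(\sqrt2,\ldots,\sqrt2))$.
\item If $n\min_k\lambda_k\geq C\log(en)$, the minimax regret over instances with variances in $\prod_k[v_k,2v_k]$ is
\[
\asymp\sum_{k:\lambda_k\leq1/2}\sqrt{\frac{\lambda_k\log(1/\lambda_k)}n}.
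\]
\item If $n\geq CK\log K$, the minimax regret over all instances is $\asymp\sqrt{K\log K/n}$.
\end{enumerate}
The index policy with $(a,b)=(3,0)$ attains the last two rates.
\end{theorem}
\begin{proof}
The neighborhood of radius $\rho_n$ contains all $P^{y,n}$ with $\|y\|\leq M_n$, for some $M_n\to\infty$. Part 1 therefore follows from Lemmas~\ref{lemma:asym-lower} and~\ref{lemma:asym-upper}.

For the lower bounds in parts 2 and 3, note that
\[
\KL(N(\mu,v)\|N(\mu,ve^\gamma))=(\gamma+e^{-\gamma}-1)/2\leq\gamma^2/4.
\]
So $\gamma_k=\sqrt{\log(1/\lambda_k)/(2t_k)}$ satisfies (\ref{eq:alternatives}), and Theorem~\ref{thm:lower} applies. In part 3 we take equal shares.

For the upper bound in part 2, every instance in the box has shares $\lambda_k'\in[\lambda_k/2,2\lambda_k]$, and the assumption on $n$ gives $\Psi\leq c_0$. For $\log(en)\leq t\leq n$ we have $t\log(en/t)\gtrsim\log^2(en)$, so the sum in $\Psi$ absorbs the last term. The summand of each $k$ with $\lambda_k\leq1/2$ is of the claimed order. If $\lambda_k'\leq1/2<\lambda_k$, there is one more summand, of order $n^{-1/2}$. In that case $1-\lambda_k\geq1/4$, so the claimed rate is already $\gtrsim n^{-1/2}$.

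For part 3, the Cauchy--Schwarz inequality gives $\sum_k\sqrt{\lambda_k\log(e/\lambda_k)}\leq\sqrt{K\log(eK)}$. Moreover,
\[
\frac{K\log(en)}n=\frac{K\log K}n+\frac Kn\log\frac{en}K\lesssim\sqrt{\frac{K\log K}n}.
\]
Thus $\Psi\lesssim\sqrt{K\log K/n}$, and Theorem~\ref{thm:upper} applies.
\end{proof}

We can now compare with (\ref{eq:old-lower}). For equal shares that bound is of order $\sqrt{K/n}$, and the true value is larger by a factor of order $\sqrt{\log K}$. Next, let $K-2$ groups have share $K^{-4}$ each, and let two groups split the rest equally. The right side of (\ref{eq:old-lower}) is again of order $\sqrt{K/n}$, but Corollary~\ref{cor:gamma} bounds $\Gamma$ by a universal constant. So the factor $K$ in (\ref{eq:old-lower}) cannot be kept for all profiles.

\subsection{Bounded distributions}

Distributions on $[0,1]$ satisfy the $(1,1)$-moment condition. Here a small variance can come from a rare event and be hard to estimate. As a result, the second bound in (\ref{eq:old-upper}) has the right worst-case order, including its logarithm.

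\begin{theorem}
\label{thm:bounded}
Let $1/8\leq V_0\leq K/8$, $n\geq2$, and $n/\log n\geq CK^2/V_0$. Over instances supported on $[0,1]$ with $V\geq V_0$, the minimax regret is
\[
\asymp K\sqrt{\frac{\log n}{nV_0}}.
\]
The lower bound holds already for Bernoulli groups.
\end{theorem}
\begin{proof}
We have $d_k^2\lambda_k=(v_k+1)/V\leq2/V_0$, $\ell_k\leq\log(en)$, and $V_0\log n\leq n$. Thus Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, take $\lceil K/2\rceil$ Bernoulli groups with total variance $V_0$, and let $Q_k=P_k$ for them. For each remaining group take
\[
P_k=\mathrm{Ber}(p),\qquad Q_k=\mathrm{Ber}(2p),\qquad p=\frac1{10}\sqrt{\frac{V_0\log n}n}.
\]
The assumptions give $Kp\leq V_0$ and $p\leq1/8$, so $V_0\leq V\leq2V_0$. Each remaining group satisfies
\[
\frac p{4V_0}\leq\lambda_k\leq\frac p{V_0}\leq\min\left\{\frac12,n^{-1/4}\right\},\qquad\frac32\leq e^{\gamma_k}\leq2,\qquad\KL(P_k\|Q_k)\leq\frac{p^2}{2p(1-2p)}\leq p.
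\]
Hence $t_k\KL(P_k\|Q_k)\leq np^2/V_0=(\log n)/100$, and (\ref{eq:alternatives}) holds. Theorem~\ref{thm:lower} gives regret $\gtrsim Kp/V_0$ on an instance with total variance at least $V_0$.
\end{proof}

In particular, two groups on $[0,1]$ with $V\geq1/8$ have minimax regret of order $\sqrt{\log n/n}$, while two normal groups have minimax regret of order $1/\sqrt n$.

\subsection{Distributions with four moments}

Let $\hh$ contain all distributions with positive variance and a finite fourth moment. Suppose that $P_k$ has mean $\mu_k$ and kurtosis $\kappa_k>1$, and put
\[
f(x)=\frac{(x-\mu_k)^2/v_k-1}{\kappa_k-1},\qquad\frac{dP_{k,\theta}}{dP_k}\propto\frac2{1+e^{-2\theta f}}.
\]
This family is differentiable in quadratic mean with score $f$~\cite[Example 25.16]{vdV}, so its Fisher information is $1/(\kappa_k-1)$. By dominated convergence, the derivative of its variance at $0$ is $\E[(X-\mu_k)^2f(X)]=v_k$. It is therefore a path with $s_k^2=\kappa_k-1$.

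The densities are uniformly bounded and tend to one as $\theta\to0$, so fourth powers are uniformly integrable along the path. Take $\hat v$ to be the sample variance and $\hat s^2$ to be the sample kurtosis minus one. By the central limit theorem and the law of large numbers for triangular arrays, these estimators attain $s$. Theorem~\ref{thm:main} now gives the following.

\begin{corollary}
Without a parametric model, the local minimax constant at an instance with finite kurtoses $\kappa_k>1$ is $\Gamma(\lambda,(\sqrt{\kappa_k-1})_k)$. A single policy, given no bound on any moment, attains it at all such instances.
\end{corollary}

These paths preserve supports. The same constant therefore applies to distributions on $[0,1]$ with kurtosis above one, and to Bernoulli distributions with mean different from $1/2$.

\subsection{Other classes}

A parametric model can lower the constant. For gamma distributions with known shape $\alpha$, the scale path has Fisher information $\alpha/4$, and the estimator $\bar X^2/\alpha$ attains $s_k^2=4/\alpha$. For exponential distributions, the $(9,0)$-moment condition holds and multiplying the variance by $e^\gamma$ gives divergence at most $\gamma^2/8$. Thus all three parts of Theorem~\ref{thm:normal} hold for them by the same proof, with $s_k=2$. For Poisson distributions, the sample mean and its inverse square root attain $s_k=1/\sqrt{v_k}$, so Theorem~\ref{thm:main} applies with this value. Theorem~\ref{thm:upper} applies to them with $(a,b)=(3,1)$.

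\end{document}
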